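# Optimal robustness of classifiers of Haar-random states against untrusted quantum devices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concentration of measure makes classifiers of $d$-dimensional quantum states sensitive to perturbations tailored to the input. Liu and Wittek argued that this persists when the adversary only supplies the device, whose average fidelity must then be known to precision of order $d^{-2}$, at a cost of order $d^4$ calls. We determine the optimal scaling for binary classification of Haar-random pure states. We assume that the device applies the same channel at every call, and that the label is the sign of an exactly evaluated polynomial of degree $k$ in the output state. Every such classifier is made nearly constant by some device of infidelity $O(d^{-1/(2k)})$. Conversely, for large $d$ and every $k$, some classifier with balanced labels withstands all devices of infidelity up to a constant times $d^{-1/(2k)}$, except on a prescribed small fraction of inputs. The constants depend on neither $d$ nor $k$. The best balanced classifier can therefore be certified with $\Theta(d^{1/(2k)})$ calls. We also give an explicit classifier of degree $O(\log d)$ whose tolerance and certification cost are independent of dimension. These constructions choose their own labels, and we show that this freedom is necessary.

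---

Many proposed applications of quantum computers are classification tasks, and their appeal rests on the size of Hilbert space [1]. This size also carries a risk. In high dimension almost every point lies near a decision boundary, so a small and well-chosen perturbation can change its label [2].

Liu and Wittek [3] brought this observation to quantum classification and studied two scenarios. In the first, an untrusted party prepares the input state. In the second, the inputs are trusted and the untrusted party only builds the device. For both they concluded that fidelity must be certified to precision $O(d^{-2})$, using $\Omega(d^4)$ copies or calls, whatever the classifier.

The two adversaries have different powers. One who prepares the state can choose a new perturbation for each input. One who builds the device must commit to a single quantum channel before the input is drawn. The existence of a nearby misclassified state for each input does not show that one channel can reach those states.

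Later work has addressed parts of this problem. Gong and Deng [4] studied quantum versions of universal perturbations [5] and noted that a fixed unitary preserves the Haar measure of the misclassified set. Anil, Vinod and Narayan [6] showed that a large enough additive perturbation sends all amplitude-encoded inputs to one class, which is the closest precedent for our attack. Dowling *et al.* [7] bounded the effect of a fixed unitary on a single observable by a commutator, and observed that the dimension drops out. Other guarantees concern particular noise models [8] or structured data [9], or depend on the classification margin [10, 11], which is small for Haar-random inputs. To our knowledge, the best possible tolerance against arbitrary channels has not been determined.

In this paper we determine it up to a constant factor for classifiers given by polynomials. It is $d^{-1/(2k)}$, where $k$ is the degree. A single expectation value gives $d^{-1/2}$ and a quadratic read-out gives $d^{-1/4}$. A degree proportional to the number of qubits removes the dependence on dimension.

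We follow the device scenario of Ref. [3]. Alice orders a unitary $U$ from Bob, who knows her classifier and delivers a CPTP map $\Lambda$. The same map acts independently at every call. By absorbing $U$ into Alice's read-out we may take $U=I$. Her input is $\sigma=\psi\psi^\dagger$, where $\psi\in\mathbb C^d$ is a unit vector drawn from the Haar measure $\mu$.

**Definition 1.** The *infidelity* of a device is $r(\Lambda)=1-\mathbb E\,\mathrm{Tr}(\sigma\Lambda(\sigma))$.

**Definition 2.** A *classifier of degree $k$* is a function $h(\rho)=\mathrm{sign}\,v(\rho)$, with $\mathrm{sign}\,0=1$. The *score* $v$ is a real polynomial of degree at most $k$ in the real and imaginary parts of the entries of the density matrix $\rho$. The classifier is *balanced* if $h(\sigma)$ takes each value with probability at least $1/3$.

Equivalently, $v(\rho)=\mathrm{Tr}(\mathcal O\rho^{\otimes k})$ for an observable $\mathcal O$. This covers both joint measurements on $k$ outputs and polynomial post-processing of ordinary expectation values. The read-out written down in Ref. [3] has $k=1$. As there, we treat $v$ as exactly evaluated.

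**Definition 3.** The *adversarial risk* of a device is
$$\mathcal R(h,\Lambda)=\mu\{\sigma: h(\Lambda(\sigma))\ne h(\sigma)\}.$$
Throughout we fix an acceptable risk $R\in(0,1/4]$. We say that $h$ *tolerates* $\delta$ if $\mathcal R(h,\Lambda)\le R$ whenever $r(\Lambda)\le\delta$.

If $h$ disagrees with a ground truth on a set $\mathcal M$, then Alice's probability of error with Bob's device differs from $\mathcal R(h,\Lambda)$ by at most $\mu(\mathcal M)$.

**Definition 4.** A *certification test* for $h$ accepts the ideal device with probability at least $2/3$, and accepts any device with $\mathcal R(h,\Lambda)>R$ with probability at most $1/3$. It may be adaptive and may use arbitrary trusted states, ancillas and measurements. The least number of calls made by such a test is $\mathcal N_{device}(h)$.

We begin with an attack on every classifier.

**Theorem 1.** Let $d\ge2$, $k\ge1$ and $0<\eta<1$. For every classifier $h$ of degree $k$ there are a state $\tau$ and a number $t\in[0,1]$ with
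$$t\le 8(\eta d)^{-1/(2k)}$$
such that the device $\Lambda(\rho)=(1-t)\rho+t\tau$ makes $h(\Lambda(\sigma))$ take one fixed value with probability at least $1-\eta$. In particular, no balanced classifier of degree $k$ tolerates $32\,d^{-1/(2k)}$.

*Proof.* We outline the argument, which is given in full in Appendix A. Let $\tau$ maximise $|v|$, normalised to $1$. The mean score is a polynomial in $t$ of modulus $1$ at $t=1$, so it reaches $(\delta/4)^k$ in modulus somewhere in $[0,\delta]$. By concentration of measure, the score fluctuates by only $O(k/\sqrt d)$ as the input varies. Once the mean dominates the fluctuations, the label is nearly constant. $\square$

*Untrusted device preparation—* This attack uses a very simple channel. Bob could also combine coherent errors, damping, and noise that is correlated with the input and adapted to the classifier. Our main result is that, against a suitable classifier, these gain him only a constant factor.

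**Theorem 2a.** There are constants $c_R>0$ and $d_R$, depending only on $R$, such that for every $d\ge d_R$ and every $k\ge1$ some balanced classifier of degree $k$ tolerates
$$\delta=c_R\,d^{-1/(2k)}.$$

*Proof.* The details are in Appendices B and C. We take
$$v(\rho)=\mathrm{Re}\,\mathrm{Tr}\big(G\,\rho^{a_1}\otimes\cdots\otimes\rho^{a_m}\big),\qquad a_1+\dots+a_m=k,\tag{1}$$
where $G$ is a Gaussian random matrix. Using many tensor factors prevents Bob from biasing the score, but increases its sensitivity to coherent errors. We therefore limit $m$ to order $(\ln d)/k$ and spend the remaining degree on powers of $\rho$, which suppress incoherent errors as in virtual distillation [12, 13].

We then split the output into the contribution of the leading Kraus operator [14] and a remainder. Terms with at least five leading factors are controlled for all channels at once by a union bound. The other terms are controlled by tensor norms of $G$. $\square$

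When $k\le2\sqrt{\ln d}$, the construction has $m=k$, and $v$ is a sample of the Gaussian process with covariance $(\mathrm{Tr}\,\rho\rho')^k$. The proof shows that a typical sample is optimally robust up to a constant. At logarithmic degree, no randomness is needed.

**Theorem 2b.** Let $q$ be the largest odd integer not exceeding $d/4$. Label $4q$ of the basis vectors as $|s,i\rangle$, with $s\in\{1,2,3,4\}$ and $i\in\mathbb Z_q$. Put $a=\lceil\log_2d\rceil$ and
$$v(\rho)=\mathrm{Re}\sum_{i,j\in\mathbb Z_q}\langle1,i|\rho^a|3,i+j\rangle\,\langle2,j|\rho^a|4,i-j\rangle.\tag{2}$$
There are $c'_R>0$ and $d'_R$, depending only on $R$, such that for $d\ge d'_R$ the classifier $\mathrm{sign}\,v$, of degree $2a$, is balanced and tolerates $c'_R$.

*Proof.* See Appendix D for details. The power $\rho^a$ isolates the dominant eigenvector of the output. For most inputs, this vector lies within $O(d^{-1/2})$ of a fixed linear function of $\psi$, after rescaling. Any two of $i,j,i+j,i-j$ determine the others, so the coefficients in Eq. (2) form a perfect tensor [15]. This prevents a linear map near the identity from appreciably biasing the score. $\square$

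These bounds determine the cost of certification.

**Corollary.** For $d\ge d_R$ and every $k\ge1$,
$$\frac{d^{1/(2k)}}{64}\le\min_h\mathcal N_{device}(h)\le\left\lceil\frac{2\,d^{1/(2k)}}{c_R}\right\rceil,$$
where the minimum is over balanced classifiers of degree $k$. For $d\ge d'_R$, the classifier of Theorem 2b has $\mathcal N_{device}\le\lceil2/c'_R\rceil$.

*Proof.* Theorem 1 gives a device with risk above $1/4$ and $t\le32d^{-1/(2k)}$. It acts ideally on all of $n$ calls with probability at least $1-nt$. A test must therefore satisfy $\frac23(1-nt)\le\frac13$, so $n\ge1/(2t)$.

Conversely, suppose $h$ tolerates $\delta$. Alice uses the standard gate verification test [16]. She inputs a fresh Haar-random state, projects onto the ideal output, and rejects at the first failure. The ideal device always passes. A device with risk above $R$ has $r(\Lambda)>\delta$, so it survives $\lceil2/\delta\rceil$ rounds with probability below $e^{-2}$. $\square$

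Thus, if risk means the probability that the delivered device mislabels a trusted input, the precision $d^{-2}$ and cost $d^4$ in Theorem 2b of Ref. [3] are not necessary. That cost was obtained by counting the $O(\delta^{-2})$ Pauli settings of direct fidelity estimation [17]. For our classifiers, the same count gives $O(d^{1/k})$.

*Prescribed labels—* Theorems 2a and 2b choose the labelling along with the classifier. One might hope instead to protect any given labelling by increasing the degree. This already fails for the sign of a Pauli expectation value.

**Theorem 3.** Let $d$ be even, let $Z$ be a traceless observable with $Z^2=I$, and let $0<\delta\le1$. For every measurable function $h$ from density matrices to $\{\pm1\}$, there is a device with $r(\Lambda)\le\delta$ and
$$\mu\{\sigma:h(\Lambda(\sigma))\ne\mathrm{sign}\,\mathrm{Tr}(Z\sigma)\}\ge\frac12-\frac{2}{\delta\sqrt d}.$$

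*Proof.* Bob damps the two eigenspaces of $Z$ by amounts unknown to Alice, which hides the small imbalance that defines the label. See Appendix E. $\square$

*Discussion—* For an untrusted device, high dimension alone does not force a large certification cost. The optimal cost is set by the degree of the read-out, and it becomes constant when the degree is proportional to the number of qubits. Theorem 3 shows that the choice of labels also matters, since no post-processing of the output state can protect some labellings beyond infidelity of order $d^{-1/2}$.

Our guarantees do not cover an adversary who knows the input, or a device with memory across calls. We have also counted only the calls used for certification. Estimating the score on Haar-random data is a separate cost, which Alice pays even when Bob is honest. It would be interesting to optimise the two costs together, and to find the corresponding law for structured input ensembles.

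## Appendix A: Proof of Theorem 1

We use three classical inequalities [18, 19].

- *Chebyshev's growth bound.* A real polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2y)^k$ at any $y\ge1$.
- *Bernstein's inequality.* A trigonometric polynomial of degree at most $n$ that is bounded by $1$ has derivative bounded by $n$.
- *Poincaré's inequality.* On the unit sphere of $\mathbb C^d$, $\mathrm{Var}f\le\mathbb E|\nabla f|^2/(2d-1)$.

Put $\delta=8(\eta d)^{-1/(2k)}$. If $\delta\ge1$, take $t=1$. If $v$ vanishes on all states, take $t=0$. Otherwise normalise $v$ so that $\max_\rho|v(\rho)|=1$, with the maximum over density matrices attained at $\tau$. Define
$$f_t(\psi)=v((1-t)\sigma+t\tau),\qquad p(t)=\mathbb Ef_t .$$
The polynomial $p$ has degree at most $k$, and $|p(1)|=1$. Mapping $[0,\delta]$ onto $[-1,1]$ sends $1$ to $2/\delta-1$. Hence some $t\in[0,\delta]$ has $|p(t)|\ge(\delta/4)^k$.

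On any great circle, $f_t$ is a trigonometric polynomial of degree at most $2k$, bounded by $1$. Thus $|\nabla f_t|\le2k$ and $\mathrm{Var}f_t\le4k^2/d$. It follows that
$$\Pr[\mathrm{sign}f_t\ne\mathrm{sign}\,p(t)]\le\frac{4k^2}{d}\Big(\frac4\delta\Big)^{2k}=\frac{4k^2}{4^k}\,\eta\le\eta .$$
The device has $r(\Lambda)\le t$. For balanced $h$, the choice $\eta=1/16$ gives $t\le32d^{-1/(2k)}$ and $\mathcal R\ge\frac13-\frac1{16}>\frac14$. $\square$

## Appendix B: Output of a device with small infidelity

From here on, $C$ denotes an absolute constant that may change from line to line. We write $\|\cdot\|_p$ for Schatten norms, $\|\cdot\|$ for the operator norm and $\|f\|_{L^2}=(\mathbb E|f|^2)^{1/2}$. For a tensor, $\|\cdot\|_2$ is the Euclidean norm of its entries. Haar moments are computed from
$$\mathbb E\,\sigma^{\otimes j}=\frac{\sum_{\pi\in S_j}\pi}{d(d+1)\cdots(d+j-1)},\tag{B1}$$
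where $\pi$ permutes the tensor factors.

**Lemma 1.** Let $r(\Lambda)\le\delta$ and $\varepsilon=8\delta$. Then $\Lambda$ has Kraus operators $K,K_1,\dots,K_{d^2-1}$ such that $M=\sum_{j\ge1}K_j^\dagger K_j=I-K^\dagger K$ obeys
$$\mathrm{Tr}M\le\varepsilon d,\qquad\|K-I\|_2^2\le\varepsilon d .$$
Moreover $\Lambda(\sigma)=xx^\dagger+B$, where $x=K\psi$ and $B=\sum_{j\ge1}K_j\sigma K_j^\dagger$ satisfy
$$\mathbb E|x-\psi|^2\le\varepsilon,\qquad\mathbb E\,\mathrm{Tr}B\le\varepsilon,\qquad\mathbb E\,x^\dagger Bx\le\varepsilon/d.\tag{B2}$$

*Proof.* Diagonalising the Choi matrix gives Kraus operators that are orthogonal in the Hilbert–Schmidt inner product. Let $K=K_0$ have the largest norm, with its phase chosen so that $\mathrm{Tr}K\ge0$.

By (B1), the quantity $F=d^{-2}\sum_{j\ge0}|\mathrm{Tr}K_j|^2$ equals $1-(1+1/d)r(\Lambda)\ge1-2\delta$. Bessel's inequality gives $F\le\|K\|_2^2/d$, so $\mathrm{Tr}M\le2\delta d$. The terms with $j\ge1$ therefore contribute at most $2\delta$ to $F$. Hence $\mathrm{Tr}K/d\ge(\mathrm{Tr}K/d)^2\ge1-4\delta$, and $\|K-I\|_2^2\le2d-2\,\mathrm{Tr}K\le8\delta d$.

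The first two bounds in (B2) follow. Since $\mathrm{Tr}K^\dagger K_j=0$, Eq. (B1) also gives
$$\mathbb E\,x^\dagger Bx=\sum_{j\ge1}\mathbb E|\psi^\dagger K^\dagger K_j\psi|^2=\sum_{j\ge1}\frac{\|K^\dagger K_j\|_2^2}{d(d+1)}\le\frac\varepsilon d.\qquad\square$$

Put $\theta=8\varepsilon/R$. We will always take $\varepsilon$ small enough that $\theta\le1/10$. Call an input *good* if $\mathrm{Tr}B\le\theta$ and $x^\dagger Bx\le\theta/d$. By Markov's inequality, an input fails to be good with probability at most $R/4$.

The next lemma is a perturbation bound for the dominant eigenvector, of the kind studied in Ref. [13].

**Lemma 2.** For a good input, let $\lambda$ be the largest eigenvalue of $\rho=\Lambda(\sigma)$, with unit eigenvector $u$, and let $P=xx^\dagger/|x|^2$. Then $\lambda\ge1-\theta$ and, for every integer $a\ge1$,
$$\|uu^\dagger-P\|_1\le\frac{C\theta}{\sqrt d},\qquad\big\|(\rho/\lambda)^a-P-(B/\lambda)^a\big\|_1\le\frac{C\theta}{\sqrt d}.$$

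*Proof.* We have $\lambda\ge|x|^2\ge1-\theta$ and $|Bx|^2\le\|B\|\,x^\dagger Bx\le\theta^2/d$. Thus $\|BP\|_1\le C\theta/\sqrt d$.

Let $P^\perp=I-P$. From $\lambda P^\perp u=P^\perp Bu$ we obtain $(\lambda-\theta)|P^\perp u|\le\|BP\|$. This proves the first bound, because $\|uu^\dagger-P\|_1=2|P^\perp u|$.

Let $B'=(I-uu^\dagger)\rho(I-uu^\dagger)$. Since $P^\perp\rho P^\perp=P^\perp BP^\perp$,
$$\|B'-B\|_1\le2\|uu^\dagger-P\|_1+2\|BP\|_1\le C\theta/\sqrt d .$$
Now $(\rho/\lambda)^a=uu^\dagger+(B'/\lambda)^a$, and both $B/\lambda$ and $B'/\lambda$ have norm at most $1/9$. Their $a$-th powers differ in trace norm by at most $a\,9^{1-a}\|B'-B\|_1/\lambda$, which gives the second bound. $\square$

We also use Wick's expansion [20]. Let $g$ be a standard complex Gaussian vector, so that $\mathbb E\,gg^\dagger=I$. A multilinear form in copies of $g$ and $\bar g$ is a sum over partial matchings of the $g$'s with the $\bar g$'s. Each matching contracts the matched indices, leaving a coefficient tensor $H$ that multiplies the Wick product of the remaining factors. If $p$ copies of $g$ and $p'$ copies of $\bar g$ remain, this term has $L^2$ norm at most $\sqrt{p!\,p'!}\,\|H\|_2$.

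Finally, $\psi=g/|g|$ is independent of $|g|$. So if $f$ is homogeneous of degree $n\ge1$,
$$\|f(\psi)\|_{L^2}\le d^{-n/2}\|f(g)\|_{L^2}.\tag{B3}$$

## Appendix C: Proof of Theorem 2a

It is enough to treat $k\le k_0=\lfloor(\ln d)/10\rfloor$. Indeed, a classifier of degree $k_0$ also has every larger degree, and $d^{-1/(2k_0)}\ge e^{-10}$ for large $d$. All $o(1)$ terms below refer to $d\to\infty$ and are uniform in $k\le k_0$. Set
$$L=\frac{\ln d}{2k}\ge5,\qquad m=\min\{k,\lceil8L\rceil\}\le9L,\qquad\varepsilon=\xi e^{-L}=\xi d^{-1/(2k)},$$
where $\xi\in(0,1)$ will depend only on $R$.

Choose $a_1,\dots,a_m\in\{\lfloor k/m\rfloor,\lceil k/m\rceil\}$ with sum $k$. Let $G$ be a $d^m\times d^m$ matrix whose entries have independent $N(0,1)$ real and imaginary parts, and define $v$ by Eq. (1). We call the tensor factors *slots*. Each slot carries a ket index and a bra index.

For any list of $d^2$ Kraus operators of a channel, define $x$ and $B$ as in Lemma 1. For $S\subseteq[m]=\{1,\dots,m\}$, let $X_S$ be the tensor product with $xx^\dagger$ in each slot $s\in S$ and $B^{a_s}$ in each slot $s\notin S$. Put
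$$F_S=\begin{cases}X_S,&S\ne[m],\\X_{[m]}-\sigma^{\otimes m},&S=[m],\end{cases}\qquad T_S=\mathrm{Tr}(GF_S),\qquad b_S=\sum_{s\notin S}a_s .$$

**Lemma 3.** With probability $1-o(1)$, the matrix $G$ has the following properties, where $\kappa=Cm$.

(a) Partition the $2m$ indices into blocks of size at most $p$. The contraction of $G$ with tensors of unit Euclidean norm on the blocks has modulus at most $\kappa d^{p/2}$. If $m\ge2$, the same holds for each partial trace $d^{-1/2}\mathrm{Tr}_sG$.

(b) The classifier is balanced, and $\mu\{|v(\sigma)|\le R/4\}\le R/4$.

(c) For every list of Kraus operators and every $S$ with $|S|\ge5$,
$$\|T_S\|_{L^2}\le\big(2\,\mathbb E\|F_S\|_2^2\big)^{1/2}+d^{-1/3}.$$

The norms in (a) are those used for Gaussian chaoses in Ref. [21]. By the singular value decomposition, the case $p=1$ implies
$$|\mathrm{Tr}(G\,Y_1\otimes\cdots\otimes Y_m)|\le\kappa\sqrt d\,\prod_s\|Y_s\|_1.\tag{C1}$$

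*Proof.* (a) Take a $1/(4m)$-net of the unit sphere of each block, of size at most $(1+8m)^{2d^p}$. By multilinearity, the supremum is at most twice the maximum over the nets. Each fixed contraction exceeds $y$ in modulus with probability $e^{-y^2/2}$. There are at most $2m$ blocks and $(2m)^{2m}$ partitions, so a union bound with $y=Cmd^{p/2}$ gives failure probability at most $e^{-d}$. Each $d^{-1/2}\mathrm{Tr}_sG$ is a Gaussian matrix of the same type.

(b) For fixed $\psi$, the score $v(\sigma)$ is a standard Gaussian. Its correlation with $v(\sigma')$ is $|\psi^\dagger\psi'|^{2m}$. Gebelein's inequality [20] states that functions of two jointly Gaussian variables are no more correlated, in absolute value, than the variables themselves. For any interval $J$, therefore,
$$\mathrm{Var}_G\,\mu\{v(\sigma)\in J\}\le\mathbb E|\psi^\dagger\psi'|^{2m}\le1/d .$$
Apply this to $[0,\infty)$, which has Gaussian measure $1/2$, and to $[-R/4,R/4]$, which has Gaussian measure at most $R/5$.

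(c) First fix the Kraus operators and $S$. The map $G\mapsto\|T_S\|_{L^2}$ is a seminorm with mean at most $(2\,\mathbb E\|F_S\|_2^2)^{1/2}$. Let $w$ be its Lipschitz constant.

For $S\ne[m]$, $w^2$ is the operator norm of the second-moment matrix of the vectorised $X_S$. Bounding it by the Hilbert–Schmidt norm, and using $|S|\ge5$, we get
$$w^4\le\mathbb E\,|\mathrm{Tr}\,X_S(\psi)X_S(\psi')|^2\le\mathbb E|\psi^\dagger K^\dagger K\psi'|^{20}\le10!\,d^{-10}.$$
For $S=[m]$, this bound applies to each of the two terms of $F_S$. In both cases $w\le Cd^{-5/2}$.

A $w$-Lipschitz function of standard Gaussians exceeds its mean by $y$ with probability at most $e^{-y^2/(2w^2)}$ [19]. For $y=d^{-1/3}/2$, this is at most $\exp(-d^{13/3}/C)$.

A list of Kraus operators is a $d^3\times d$ isometry. These isometries have a $1/d$-net in operator norm of size at most $(1+2d)^{2d^4}$. The union bound over this net and all $S$ thus fails with probability $o(1)$.

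Passing to the nearest net point changes $xx^\dagger$ and $B$ by at most $2/d$ in trace norm. By telescoping, it changes $F_S$ by at most $2k/d$ in trace norm and, by (C1), it changes $T_S$ by at most $2k\kappa/\sqrt d$. Both changes are $o(d^{-1/3})$. $\square$

Fix $G$ with these properties. The next lemma will handle the small sets $S$ when $m=k$.

**Lemma 4.** Let $\Phi_s(X)=\mathrm{Tr}_E(V_sXW_s^\dagger)$, where $V_s,W_s:\mathbb C^d\to\mathbb C^d\otimes E$ have operator norm at most $1$ and $E$ is finite dimensional. Put $\gamma_s=(\|V_s\|_2\|W_s\|_2/d)^{1/2}\le1$. Then
$$\Big\|\mathrm{Tr}\Big(G\bigotimes_s\Phi_s(gg^\dagger)\Big)-\mathrm{Tr}\Big(G\bigotimes_s\Phi_s(I)\Big)\Big\|_{L^2}\le\kappa\,2^mm!\,d^m\prod_s\gamma_s .$$

*Proof.* In Wick's expansion, the subtracted constant comes from matching each $g$ with the $\bar g$ in its own slot. There are $\binom mp^2(m-p)!$ matchings that leave $p$ copies of $g$ unmatched, and $\sum_p\binom mp^2(m-p)!\,p!=2^mm!$. It therefore suffices to show, for every other matching, that
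$$\|H\|_2\le\kappa d^m\prod_s\gamma_s.\tag{C2}$$
We will use $\|V\|_4^2\le\|V\|_2$, valid when $\|V\|\le1$, which gives
$$\|V_s\|_4\|W_s\|_4\le\sqrt d\,\gamma_s.\tag{C3}$$

Draw an arrow from $s$ to $s'$ when the bra of slot $s$ is matched to the ket of slot $s'$. This divides the slots into cycles and paths, an isolated slot being a path. A cycle, with its slots numbered $1,\dots,\ell$ cyclically, contributes the tensor
$$\sum_{i_1,\dots,i_\ell}\ \bigotimes_{s=1}^\ell\Phi_s(e_{i_s}e_{i_{s+1}}^\dagger).\tag{C4}$$
We have $\|\Phi_s(e_ie_j^\dagger)\|_1\le|V_se_i||W_se_j|$. Apply Cauchy–Schwarz to each $i_s$. This expresses (C4) as a combination of products of unit vectors, one on each index, with total absolute weight at most
$$\prod_{s=1}^\ell\|V_s\|_2\|W_s\|_2\le d^\ell\prod_{s=1}^\ell\gamma_s.\tag{C5}$$

*Case 1: there are no paths.* Some cycle then has length $\ell\ge2$, and we decompose that cycle differently. Let $V_{s,j}$ and $W_{s,j}$ be the $d\times d$ blocks of $V_s$ and $W_s$ in an orthonormal basis of $E$. Summing over the $i_s$ turns (C4) into a sum, over $j_1,\dots,j_\ell$, of products of the matrices $V_{s+1,j_{s+1}}W_{s,j_s}^\dagger$. Each matrix sits on the ket index of slot $s+1$ and the bra index of slot $s$.

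Put $D_s(j,j')=\|V_{s+1,j'}W_{s,j}^\dagger\|_2$. Then
$$\|D_s\|_2^2=\mathrm{Tr}(V_{s+1}^\dagger V_{s+1}W_s^\dagger W_s)\le\|V_{s+1}\|_4^2\|W_s\|_4^2 .$$
Since $\ell\ge2$, the total weight of this decomposition is
$$\mathrm{Tr}(D_1\cdots D_\ell)\le\prod_{s=1}^\ell\|D_s\|_2\le d^{\ell/2}\prod_{s=1}^\ell\gamma_s .$$
Use (C5) on the other cycles, and Lemma 3(a) with $p=2$. This gives $|H|\le\kappa\,d^{1+\ell/2+m-\ell}\prod_s\gamma_s$, which implies (C2).

*Case 2: the paths contain $n\ge1$ slots in total.* Use (C5) on all cycles. It remains to treat a matrix $G'$ obtained by contracting $G$ with unit vectors on all cycle indices. By duality, we must show
$$\Big|\mathrm{Tr}\Big(G'\,\big(\textstyle\bigotimes_s\Phi_s\big)(Y)\Big)\Big|\le\kappa d^n\prod_s\gamma_s,\tag{C6}$$
where $s$ now runs over the path slots. Here $Y$ is the product of Kronecker deltas on the matched pairs and an arbitrary tensor $Y_0$, with $\|Y_0\|_2=1$, on the unmatched indices.

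Let $\Gamma$ transpose every second slot along each path. The trace of a product is unchanged when $\Gamma$ is applied to both factors. Lemma 3(a), with the rows and the columns as two blocks, gives $\|G'^{\,\Gamma}\|\le\kappa d^{n/2}$.

Write $|V|=(V^\dagger V)^{1/2}$. By polar decomposition, $\Phi_s(X)=\tilde\Phi_s(|V_s|X|W_s|)$, where $\tilde\Phi_s$ has the same form as $\Phi_s$ with partial isometries. The map $X\mapsto\tilde\Phi_s(X^T)^T$ also has this form, and tensor products of such maps do not increase the trace norm. So it suffices to bound $\|\tilde Y^\Gamma\|_1$, where $\tilde Y=(\bigotimes|V_s|)\,Y\,(\bigotimes|W_s|)$.

After applying $\Gamma$, the two indices of each matched pair are both row indices or both column indices. Thus $\tilde Y^\Gamma$ is a tensor product of the following pieces.

- Each arrow $s\to s'$ gives a row or column vector of norm $\big\||V_{s'}||W_s|\big\|_2\le\|V_{s'}\|_4\|W_s\|_4$.
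- The unmatched indices give a matrix $AY_0A'$, with $Y_0$ reshaped as a matrix. Here $A$ and $A'$ are tensor products of the remaining $|V_s|$ and $|W_s|$, possibly transposed. Hölder's inequality gives $\|AY_0A'\|_1\le\|A\|_4\|A'\|_4$.

Every $V_s$ and $W_s$ occurs exactly once. By (C3), $\|\tilde Y^\Gamma\|_1\le d^{n/2}\prod_s\gamma_s$, which proves (C6). $\square$

We now prove the theorem. Let $r(\Lambda)\le\varepsilon/8$, and take the Kraus operators of Lemma 1. Since $m\le9L$, both $m\sqrt\varepsilon$ and $m^2\theta$ tend to zero with $\xi$, uniformly in $d$ and $k$.

For a good input, use Lemma 2 to replace each $(\rho/\lambda)^{a_s}$ by $P+(B/\lambda)^{a_s}$. Both matrices have trace norm at most $1+2\theta$, and $(1+2\theta)^m\le2$ for small $\xi$. By (C1), the replacements change $\lambda^{-k}v(\rho)$ by at most $Cm\kappa\theta$. Expanding the tensor product and multiplying by $|x|^{2m}\le1$ gives
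$$\big||x|^{2m}\lambda^{-k}v(\rho)-v(\sigma)\big|\le Cm^2\theta+\sum_S(10/9)^{b_S}|T_S|.\tag{C7}$$
We bound the expectation of this sum, restricted to good inputs, in three parts.

*(i) Sets with $|S|\ge5$.* We have $\mathrm{Tr}B=\psi^\dagger M\psi$ and $\mathrm{Tr}M^i\le\varepsilon d$ for all $i\ge1$. For large $d$ we also have $2k\le\varepsilon d$. So for $j\le2k$, Eq. (B1) gives
$$\mathbb E(\mathrm{Tr}B)^j\le\prod_{i=0}^{j-1}\frac{\varepsilon d+i}{d+i}\le(2\varepsilon)^j .$$
Hence $(\mathbb E\|F_S\|_2^2)^{1/2}\le(2\varepsilon)^{b_S}$ for $S\ne[m]$. Telescoping gives $\|F_{[m]}\|_2\le2m|x-\psi|$. Using Lemma 3(c) and $b_S\ge m-|S|$, these sets contribute at most
$$Cm\sqrt\varepsilon+\sqrt2\,\big[(1+3\varepsilon)^m-1\big]+(20/9)^kd^{-1/3}\le C\sqrt\xi+o(1).$$
In the last step we used $(20/9)^k\le e^k\le d^{1/10}$.

*(ii) Sets with $|S|\le4$, when $m<k$.* Here $m\ge8L\ge40$, so $S\ne[m]$. Also $a_s\le2k/m\le k/(4L)$, so $b_S\ge k-k/L$. Put $\xi'=9\xi/R$, which we may assume is below $1$. By (C1) and $\sqrt d=e^{kL}$, every good input satisfies
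$$(10/9)^{b_S}|T_S|\le\kappa e^{kL}(\xi'e^{-L})^{k-k/L}\le\kappa\,(e\,\xi'^{\,4/5})^k .$$
These sets contribute at most $(C\xi'^{\,4/5})^k$ in total.

*(iii) Sets with $|S|\le4$, when $m=k$.* Now every $a_s=1$. Let $T_S(g)$ and $t_S$ be the results of replacing $\sigma$ in $T_S$ by $gg^\dagger$ and by $I$, respectively.

If $S\ne[m]$, Lemma 4 applies with $\gamma_s\le\sqrt\varepsilon$ in $b_S\ge k/5$ of the slots. If $S=[m]$, then $k\le4$. In that case we telescope, using
$$xx^\dagger-\sigma=(K-I)\sigma K^\dagger+\sigma(K-I)^\dagger .$$
Since $\|(K-I)/2\|\le1$, this gives $2k$ terms, each twice a term covered by Lemma 4 with $\prod_s\gamma_s\le\varepsilon^{1/4}$. In both cases,
$$\|T_S(g)-t_S\|_{L^2}\le(Ck)^k\varepsilon^{k/16}d^k .$$

To bound $t_S$, write $KK^\dagger=I-(I-KK^\dagger)$ in the slots of $S$. Both $I-KK^\dagger$ and $\sum_{j\ge1}K_jK_j^\dagger$ have trace norm at most $\varepsilon d$. When $S=[m]$, the term with the identity in every slot cancels. So $t_S$ is a sum of at most $16$ terms. Each has $j\ge\max(b_S,1)\ge k/5$ factors of trace norm at most $\varepsilon d$, and identities elsewhere. We bound these terms as follows.

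- If $j=k$, then (C1) gives $\kappa\sqrt d\,(\varepsilon d)^k=\kappa\xi^kd^k$.
- If $j=k-1$, Lemma 3(a) for the partial trace gives $\kappa d(\varepsilon d)^{k-1}=\kappa\varepsilon^jd^k$.
- If $j\le k-2$, treat each identity as a block of size two. Lemma 3(a) gives $\kappa d^{1+(k-j)/2}(\varepsilon d)^j\le\kappa\varepsilon^jd^k$.

Since $k=m\le9L$, we have $k\varepsilon^{1/16}\le C\xi^{1/16}$. By (B3), $\|T_S\|_{L^2}\le(C\xi^{1/16})^k$. After the weighted sum over $S$, these sets contribute at most $(C\xi^{1/16})^k$, with a larger $C$.

Now choose $\xi$ small in terms of $R$, and then $d$ large. The expectation of the right side of (C7), restricted to good inputs, is then at most $R^2/16$, for every $k\le k_0$ and every admissible $\Lambda$.

The factor $|x|^{2m}\lambda^{-k}$ is positive. The label can therefore change only in one of three events:

- the input is not good;
- $|v(\sigma)|\le R/4$;
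- the input is good and the right side of (C7) exceeds $R/4$.

Each event has probability at most $R/4$. The classifier tolerates $\varepsilon/8$, and the theorem follows with $c_R=e^{-10}\xi/8$. $\square$

## Appendix D: Proof of Theorem 2b

Take $d\ge16$, so that $q\ge d/8$. Define
$$Q(y_1,y_2,y_3,y_4)=\sum_{i,j\in\mathbb Z_q}y_1(1,i)\,y_2(2,j)\,\overline{y_3(3,i+j)}\;\overline{y_4(4,i-j)}$$
and $Q(y)=Q(y,y,y,y)$. Then $v(\sigma)=\mathrm{Re}\,Q(\psi)$.

As $q$ is odd, any two of the four indices determine the others. The coefficient tensor of $Q$ thus has operator norm $1$ when reshaped as a matrix with two indices on each side. It has operator norm $\sqrt q$ when one index is set against three, and Euclidean norm $q$. In particular, $v(\rho)=\mathrm{Re}\,\mathrm{Tr}(W\rho^a\otimes\rho^a)$ for a matrix $W$ with $\|W\|=1$.

*The ideal score.* Changing the sign of the coordinates $(1,i)$ preserves $\mu$ and reverses $v(\sigma)$, which is nonzero almost surely. So the classifier is balanced.

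The Carbery–Wright inequality [22] states that a nonzero real polynomial $f$ of degree four in Gaussian variables obeys $\Pr[|f|\le y\|f\|_{L^2}]\le Cy^{1/4}$. We have $\|\mathrm{Re}\,Q(g)\|_{L^2}=q/\sqrt2$ and $\Pr[|g|^2>2d]\le1/d$. Hence
$$\mu\{|v(\sigma)|\le y/d\}\le Cy^{1/4}+1/d.\tag{D1}$$

*The leading Kraus operator.* Let $r(\Lambda)\le\varepsilon/8$, and use Lemma 1. For matrices $A_1,\dots,A_4$ of norm at most $1$, put $\alpha=\min_i\|A_i\|_2$. Wick's expansion of $Q(A_1g,\dots,A_4g)$ has three kinds of terms.

- The term with no matched pair has norm at most $2\sqrt q\,\alpha$.
- A term with one matched pair has norm at most some $\|A_iA_j^\dagger\|_2\le\sqrt d$.
- A term with two matched pairs is bounded by a product of two such norms, and hence by $\sqrt d\,\alpha$.

The total is at most $C\sqrt d\,(1+\alpha)$. Telescope $Q(Kg)-Q(g)$, with $(K-I)/2$ in one argument at a time. By (B3),
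$$\|Q(x)-Q(\psi)\|_{L^2}\le C(\sqrt\varepsilon+d^{-1/2})/d.\tag{D2}$$

Let $D(x)$ be the sum of the Euclidean norms of the four vectors obtained by inserting $x$ in three arguments of $Q$. Wick's expansion, applied to each coordinate, gives $\|D(Kg)\|_{L^2}\le4(\sqrt2\,q+2\sqrt d)$. By (B3),
$$\|D(x)\|_{L^2}\le C/\sqrt d.\tag{D3}$$

*The actual output.* For a good input, Lemma 2 lets us choose the phase of $u$ so that $z=|x|u-x$ has $|z|\le C\theta/\sqrt d$. Therefore
$$\big||x|^4Q(u)-Q(x)\big|=|Q(x+z)-Q(x)|\le|z|D(x)+C|z|^2 .$$
The eigenvalues of $\rho$ other than $\lambda$ sum to at most $\theta$, so
$$\|(\rho/\lambda)^a-uu^\dagger\|_1\le(\theta/\lambda)^a\le10\,\theta\,9^{-a}\le10\,\theta/d .$$
Combining these bounds with (D2), (D3) and $\|W\|=1$, we obtain
$$\mathbb E\Big[\mathbf 1_{\rm good}\,\big||x|^4\lambda^{-2a}v(\rho)-v(\sigma)\big|\Big]\le\frac{C(\theta+\sqrt\varepsilon+d^{-1/2})}{d}.$$
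By (D1) and Markov's inequality, for every $y>0$,
$$\mathcal R(h,\Lambda)\le\frac R4+Cy^{1/4}+\frac1d+\frac{C(\theta+\sqrt\varepsilon+d^{-1/2})}{y}.$$
Choose $y$ small, then $\varepsilon$ small, then $d'_R$ large, each in terms of $R$ only. The right side is then at most $R$, which proves the theorem with $c'_R=\varepsilon/8$. $\square$

## Appendix E: Proof of Theorem 3

Let $\Pi_\pm$ be the eigenprojections of $Z$. Write $\psi=\sqrt p\,\psi_++\sqrt{1-p}\,\psi_-$, with unit vectors $\psi_\pm$ in the two eigenspaces. The pair $(\psi_+,\psi_-)$ is independent of $p$. The label $\mathrm{sign}(p-1/2)$ is uniform on $\{\pm1\}$, and (B1) gives $\mathbb E|p-1/2|\le1/(2\sqrt d)$.

Draw $s$ and $t$ independently and uniformly from $[0,\delta]$, and set
$$K=\sqrt{1-s}\,\Pi_++\sqrt{1-t}\,\Pi_-,\qquad\Lambda_{s,t}(\rho)=K\rho K+\mathrm{Tr}\big((I-K^2)\rho\big)\frac Id .$$
Each of these channels has infidelity at most $\delta$. Its output is a fixed function of $\psi_+$, $\psi_-$ and the two weights $(1-s)p$ and $(1-t)(1-p)$.

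Given $p$, the weights are independent and uniform on $[(1-\delta)p,\,p]$ and $[(1-\delta)(1-p),\,1-p]$. Comparing the overlaps of the intervals shows that each weight is within total variation distance $2|p-1/2|/\delta$ of the uniform law on $[(1-\delta)/2,\,1/2]$.

Replace both weights by independent samples from that law. This changes the probability of error by at most $4\,\mathbb E|p-1/2|/\delta\le2/(\delta\sqrt d)$. After the replacement, the output is independent of the label, so the probability of error is $1/2$. The original error, averaged over $(s,t)$, is thus at least $1/2-2/(\delta\sqrt d)$. Some fixed pair $(s,t)$ has at least this error. $\square$
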